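# Attacking Federated Learning Without Looking: The Price of Not Seeing the Benign Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many extra malicious workers make up for not seeing the benign updates in federated learning (FL). Suppose that $n$ benign workers train for $H$ epochs, and that about $\mu n$ attackers see every benign update before acting. Against the geometric median, we prove that $(2+o(1))\sqrt{(1-\mu^2)\,n\log H}$ extra workers are sufficient, and in the worst case necessary, to match them without seeing any update. Against the coordinate-wise median in dimension $d$, $\log H$ becomes $\log(dH)$. The matching attack knows only the pooled distribution of the updates and uses no feedback. Its guarantee holds for any loss function and any degree of heterogeneity. We further show that the price can be linear in $n$ against Krum and against the clipped median.

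## 1 Introduction

Federated learning lets many workers train a common model by sending updates to a server. Since some workers may be malicious, the server often aggregates with a robust rule such as Krum [2], the coordinate-wise median [3] or the geometric median [4]. Standard attacks on these rules are *omniscient*: they read the benign updates of the current epoch before choosing their own [5, 6].

Li, Sun and Zheng [1] proposed an attack that does without this access. It estimates the pooled data distribution, builds a simulator in which every benign worker samples from the estimate, and trains one policy shared by all attackers. In their experiments it beats the omniscient baselines. Those baselines are myopic, however, which leaves open how much more an omniscient attacker could do by planning ahead as well.

Their ablation study suggests a unit for measuring this advantage. In it, eight attackers succeed and seven fail, so a single worker can decide the outcome. We therefore ask: *how many extra workers does an attacker with a pooled simulator need in order to match every omniscient attack?* We call this number the *price of blindness*.

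**Our contributions.** First, we show that against medians any omniscient attack can be recorded in the simulator and replayed with slightly more workers. With high probability the real trajectory then equals the simulated one exactly, even for a deep network. The same number of workers suffices to match the best omniscient attack on the real, heterogeneous system (Theorem 1). Second, we determine the price of blindness for medians, including its leading constant (Theorem 2). Third, we prove linear lower bounds for Krum and the clipped median, the two main defenses tested in [1] (Theorem 3).

## 2 Related Work

**Attacks with limited knowledge.** The closest attack is that of Baruch et al. [7]. They control a median without seeing the benign updates by sending a common value inside a quantile range, which they compute for i.i.d. Gaussian updates. We use the same mechanism, but compare it with the optimal omniscient attack, for arbitrary distributions and over a whole training run. El-Mhamdi et al. [8] describe by a subgradient condition the points to which a voter can move the geometric median. Our Lemma 1 is a version of that description. As in [9], our extra workers are additional accounts, so the benign population stays fixed.

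**Transfer from a simulator.** Theorem 1 of [1] bounds the reward lost to an inaccurate simulator. It assumes plain averaging and a smooth, strongly convex loss, it counts heterogeneity as simulator error, and its benchmark does not see the benign updates. Our guarantee covers robust aggregation, arbitrary losses and an omniscient benchmark, at the cost of extra workers.

**Adaptive and oblivious adversaries.** Blanc et al. [10] and Blanc and Valiant [11] show that subsampling a larger dataset neutralizes an adversary's knowledge of the sample. Canonne et al. [12] separate the two kinds of adversary in mean testing. These works compare sample sizes, whereas we fix the algorithm and compare attack budgets. Trading information for participants is familiar from auction theory [13]. Our dimension-free bound adapts the Gaussian projection argument of Gnettner, Yeon and Kokoszka [14].

## 3 Approach Overview

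In this section we specify the training process, the two kinds of attacker, and the attack.

**Federated learning.** An *environment* consists of an initial model $\theta^0\in\mathbb R^d$, a learning rate $\eta>0$, and update distributions $Q_1(\theta),\dots,Q_n(\theta)$. Typically $Q_k(\theta)$ is the law of worker $k$'s minibatch gradient, but we assume only measurability. In epoch $t=0,\dots,H-1$, the benign workers draw fresh independent updates $g_k^t\sim Q_k(\theta^t)$. The server aggregates these and the attackers' vectors into $x^t$, and sets $\theta^{t+1}=\theta^t-\eta x^t$. As in the analysis of [1], all workers take part in every epoch. Section 6 treats subsampling.

A *block median* splits the coordinates into $D$ blocks. In each block it outputs a point minimizing the sum of Euclidean distances to the inputs, with ties broken arbitrarily. The case $D=1$ is the geometric median, and $D=d$ is the coordinate-wise median.

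**Threat model.** The attackers cooperate to maximize the expectation of an objective $\Phi(\theta^0,\dots,\theta^H)\in[0,1]$, such as the test error or the success rate of a backdoor. They may randomize and send different vectors. *Omniscient* attackers know the environment, the past and the current benign updates. *Blind* attackers know the environment and the past only. Let $V_{\rm om}(M)$ and $V_{\rm bl}(M)$ be the optimal values with $M$ attackers.

The price of blindness $\Delta^*(n,M,D,H,\varepsilon)$ is the least integer $\Delta\ge0$ such that

$$V_{\rm bl}(M+\Delta)\ge V_{\rm om}(M)-\varepsilon$$

for every environment of any dimension, every split into $D$ blocks and every objective.

**Open-loop attack framework.** Our lower bounds apply to all blind attacks. Our upper bounds use a much smaller class, with three phases.

- **Modeling**: The attackers obtain an estimate $\widetilde Q(\theta)$ of the pooled law $\widehat Q(\theta)=\frac1n\sum_kQ_k(\theta)$. The *simulator* is the environment in which all $n$ benign workers use $\widetilde Q$. We take $\widetilde Q$ as given.
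- **Planning**: They choose a *plan* $\mathbf x=(x^0,\dots,x^{H-1})$ of desired aggregates.
- **Execution**: In epoch $t$ every attacker sends $x^t$, whatever has happened so far.

## 4 Open-loop Attack Framework

We first explain when a plan is followed, and then give two ways of choosing one.

### 4.1 Attackers' problem as deterministic control

Fix a block. For points $x\ne y$ and a finite measure $\nu$ on that block, define

$$\psi_{x,y}(g)=\frac{\|x-g\|-\|y-g\|}{\|x-y\|}\in[-1,1],\qquad R(x;\nu)=\sup_{y\ne x}\int\psi_{x,y}\,d\nu .$$

When $\nu$ is the counting measure of the benign updates, we call $R(x;\nu)$ the *resistance* of $x$. Producing the aggregate $x$ takes at least that many attackers, and any larger number can produce it by sending $x$ (Lemma 1). So the benign updates matter only in deciding which aggregates are within reach.

Let $\widetilde R_j(x;\theta)$ be $R(x;\nu)$ with $\nu$ the marginal of $n\widetilde Q(\theta)$ on block $j$. This is the resistance predicted by the model.

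### 4.2 Replay

Take any omniscient attack with $M$ attackers. Run it once in the simulator, where the benign updates are visible, and use the resulting aggregates as the plan. The cost is one simulated training run.

### 4.3 Penalized planning

A plan determines models $\theta^t$ and hence a value $\Phi(\mathbf x)$. Let $\delta$ be the accuracy of $\widetilde Q$, in the sense of Assumption 1 below. Put $L=\log(DH/\varepsilon)$, $\lambda=\sqrt{L/n}$ and $\Gamma=4\sqrt{\pi L}+L/2$, and define

$$\mathrm{risk}(\mathbf x)=\sum_{t=0}^{H-1}\sum_{j=1}^{D}\exp\Big(\Gamma+\lambda\big[\widetilde R_j(x^t_j;\theta^t)+2n\delta-M-\Delta\big]\Big).$$

The attackers maximize $\Phi(\mathbf x)-\mathrm{risk}(\mathbf x)$. This problem is deterministic and involves the update distributions only through $\widetilde Q$. We do not claim that it can be solved efficiently.

## 5 The Price of Blindness for Medians

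Our only assumption concerns the pooled law. Individual workers may be arbitrarily far from it.

**Assumption 1.** *For every $\theta$, every block and every halfspace of that block, the probabilities of the halfspace under $\widehat Q(\theta)$ and $\widetilde Q(\theta)$ differ by at most $\delta$.*

A simulator that draws minibatches from the pooled benign data has $\delta=0$ if the workers' data are identically distributed. It also has $\delta=0$ for arbitrary local data of equal size when the batch size is one, which is the setting analyzed in [1]. For larger heterogeneous batches, $\delta=0$ is obtained by drawing each minibatch from a single random worker.

**Theorem 1.** *Let the server use a block median, let Assumption 1 hold, and let $\varepsilon\in(0,1)$. Suppose that plans are executed by $M+\Delta$ attackers, where*

$$\Delta\ge2\sqrt{n\log(DH/\varepsilon)}+15\sqrt n+4n\delta .$$

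1. *When any omniscient attack with $M$ attackers is replayed, the real trajectory equals the simulated one with probability at least $1-\varepsilon$.*
2. *A plan that maximizes $\Phi-\mathrm{risk}$ to within $\xi$ achieves an expected objective of at least $V_{\rm om}(M)-\varepsilon-\xi$, where $V_{\rm om}$ refers to the real environment.*

The proof is in Appendix B. No smoothness or convexity is needed, because a successful epoch leaves no error for later epochs to amplify. The theorem also bears on two simplifications made in [1], a shared policy and a compressed state. Sharing one action and keeping no state except the epoch number costs at most $\Delta$ workers.

The next theorem gives the exact leading term (see Appendix C for the proof).

**Theorem 2.** *Fix $\varepsilon,\mu\in(0,1)$. Let $n\to\infty$ with $M/n\to\mu$, $DH\to\infty$ and $\log(DH)=o(n)$. Then*

$$\Delta^*=(2+o(1))\sqrt{(1-\mu^2)\,n\log(DH)} .$$

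*The upper bound is attained by a plan computed from $\widehat Q$. The lower bound holds for a convex quadratic loss, i.i.d. data and an objective that depends only on the final model.*

Thus feedback, distinct vectors and knowledge of each worker's distribution do not improve the worst-case leading term. The constant $2$ comes from two equal contributions. The omniscient attackers exploit rare favorable epochs, and the blind attackers must reproduce those gains while surviving rare unfavorable ones.

For $D=1$, the objective in our lower bound is the event that the final training loss reaches a threshold. The same order is necessary for the objective of [1], the expected final loss.

**Proposition 1.** *In the regime of Theorem 2 with $D=1$, fix $c<1$. There is a one-dimensional least-squares problem in which $M$ omniscient attackers keep the training loss at $1/2$. For $0\le\Delta\le c\sqrt{2(n-M)\log H}$, every blind attack with $M+\Delta$ attackers has expected final loss $o(1)$.*

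## 6 Other Defenses and Subsampling

In this section we examine how far Theorem 1 extends. The proofs are in Appendix D.

### 6.1 Krum and the clipped median

Krum scores each input by the sum of its squared distances to its $q$ nearest other inputs, and returns an input of least score. If its tolerance parameter equals the number of attackers, then $q=n-2$. We allow any $q\in[0.9n,n-2]$, possibly depending on the number of attackers. The clipped median shrinks every input to norm at most one and then takes the coordinate-wise median.

**Theorem 3.** *Each of the following holds in some environment with i.i.d. updates and $H=1$.*

1. *For Krum and large $n$, a $1$-Lipschitz objective has $V_{\rm om}(M)\ge0.74$ and $V_{\rm bl}(M')\le0.64$ for all $1\le M,M'\le n/20$.*
2. *For the clipped median with $d\le n/2$ and $M/n\to\mu\in(0,1)$, an objective has $V_{\rm om}(M)\to1$ and $V_{\rm bl}(M')\le1/2+o(1)$ for all $M'\le n$.*

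Against Krum, one omniscient attacker can therefore outperform $n/20$ blind ones. Against the clipped median no blind minority suffices, although this example relies on a threshold objective.

Clipping obstructs replay because a coordinate-wise median can lie outside the clipping ball, where the attackers cannot send it. Replay remains valid for attacks whose aggregates stay in the ball, with $Q_k$ and $\widetilde Q$ read as laws of clipped updates. This covers every attack on the clipped geometric median, whose output lies in the convex hull of its inputs.

### 6.2 Impact of subsampling

**Proposition 2.** *Suppose that in each epoch the server applies a block median to $w\le n$ workers, sampled uniformly without replacement, and that the simulator does the same. Under Assumption 1, part 1 of Theorem 1 holds whenever*

$$50\,n\sqrt{\log(8DH/\varepsilon)/w}+4n\delta\le\Delta\le n-M .$$

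## 7 Conclusion

Against medians, seeing the benign updates is worth a vanishing fraction of the workers, and we have determined that fraction to first order. Against Krum and the clipped median it can be worth a constant fraction. Our bounds concern large systems and exactly computed medians. They say nothing at the scale of ten sampled workers used in [1], and we report no experiments. We leave open the price for rules that average several inputs, such as the trimmed mean and FLTrust.

# Appendix

## A Broader Impact

Omniscient attacks are sometimes dismissed because updates travel over private channels. For large median-based systems, our results show that private channels give little protection against attackers who can model the pooled updates. Such systems should be evaluated against omniscient attacks.

## B Proof of Theorem 1

### B.1 Preliminaries

Fix a model $\theta$ and a block, and restrict all vectors to that block. Let $\nu$ be the counting measure of the benign updates $g_1,\dots,g_n$. With $\psi$ ranging over the functions $\psi_{x,y}$, write

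$$S(\psi)=\sum_k\psi(g_k),\qquad \bar S(\psi)=\mathbb E S(\psi)=n\int\psi\,d\widehat Q,\qquad Z=\sup_\psi|S(\psi)-\bar S(\psi)| .$$

By continuity in $(x,y)$, all suprema can be taken over countable sets.

**Lemma 1.** *If $M$ attackers produce the aggregate $x$, then $R(x;\nu)\le M$. If $R(x;\nu)<M$ and all $M$ attackers send $x$, then $x$ is the unique median.*

*Proof.* Let the attackers send $a_1,\dots,a_M$. The point $x$ is a median exactly when $S(\psi_{x,y})+\sum_i\psi_{x,y}(a_i)\le0$ for all $y\ne x$. It is the unique median when all these inequalities are strict. The first claim follows from $\psi_{x,y}\ge-1$, and the second from $\psi_{x,y}(x)=-1$. $\square$

### B.2 From the pooled law to resistances

Omniscient attackers choose $x$ after seeing $\nu$, so we need an estimate that is uniform in $x$. The expectation bound below is that of [14, Theorem 2.1], adapted to difference quotients and non-identical distributions.

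**Lemma 2.** *We have $\mathbb EZ\le4\sqrt{\pi n}$ and $\log\mathbb Ee^{\lambda Z}\le4\lambda\sqrt{\pi n}+\lambda^2n/2$ for all $\lambda>0$. Under Assumption 1, for all $x$,*

$$|R(x;\nu)-\widetilde R_j(x;\theta)|\le Z+2n\delta .\tag{1}$$

*Proof.* Let $\gamma$ be a standard Gaussian vector, so that $\|v\|=\sqrt{\pi/2}\,\mathbb E_\gamma|\langle\gamma,v\rangle|$. For a finite signed measure $\tau$ of total mass zero, put $K_\gamma=\sup_s|\tau\{g:\langle\gamma,g\rangle\le s\}|$. The function

$$s\mapsto\int\big(|s-\langle\gamma,g\rangle|-|\langle\gamma,g\rangle|\big)\,d\tau(g)$$

is Lipschitz, with derivative $2\tau\{\langle\gamma,g\rangle\le s\}$ almost everywhere. Its Lipschitz constant is thus at most $2K_\gamma$. Comparing its values at $\langle\gamma,x\rangle$ and $\langle\gamma,y\rangle$ and averaging over $\gamma$ gives

$$\Big|\int\psi_{x,y}\,d\tau\Big|\le\sqrt{2\pi}\;\mathbb E_\gamma\big[K_\gamma|\langle\gamma,e\rangle|\big],\qquad e=\frac{x-y}{\|x-y\|}.\tag{2}$$

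For $\tau=\widehat Q-\widetilde Q$ we have $K_\gamma\le\delta$, so the right side is at most $2\delta$. This proves (1).

For $\tau=\nu-n\widehat Q$, Cauchy–Schwarz in (2) gives $Z^2\le2\pi\,\mathbb E_\gamma K_\gamma^2$. Fix $\gamma$, symmetrize, and sort the projections. This gives $\mathbb EK_\gamma^2\le4\,\mathbb E\max_{i\le n}W_i^2$, where $(W_i)$ is a simple random walk. By Lévy's inequality the right side is at most $8n$. Hence $\mathbb EZ^2\le16\pi n$.

Finally, changing one $g_k$ changes $Z$ by at most $2$. The bounded differences inequality gives $\log\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\lambda^2n/2$. $\square$

In particular, for every $L>0$,

$$\mathbb P\big(Z>4\sqrt{\pi n}+\sqrt{2nL}\big)\le e^{-L}.\tag{3}$$

### B.3 From resistances to trajectories

**Lemma 3.** *Let $\Delta$ be as in Theorem 1. In every environment satisfying Assumption 1:*

*(i) a fixed plan $\mathbf x$ executed by $M+\Delta$ attackers is followed exactly, except with probability at most $\mathrm{risk}(\mathbf x)$;*

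*(ii) the aggregates $\mathbf X$ of any omniscient attack with $M$ attackers satisfy $\mathbb E\,\mathrm{risk}(\mathbf X)\le\varepsilon$.*

*Proof.* With the parameters of Section 4.3, Lemma 2 gives $\mathbb Ee^{\lambda Z}\le e^\Gamma$ in each epoch and block, conditionally on the past.

(i) Until the first deviation, the model is the planned one. By Lemma 1 and (1), a first deviation in epoch $t$ and block $j$ requires

$$Z\ge M+\Delta-\widetilde R_j(x_j^t;\theta^t)-2n\delta .$$

By Markov's inequality, its probability is at most the $(t,j)$ term of $\mathrm{risk}(\mathbf x)$. Now sum over $t$ and $j$.

(ii) By Lemma 1 and (1), $\widetilde R_j(X_j^t;\theta^t)\le M+Z+2n\delta$. Therefore

$$\mathbb E\,\mathrm{risk}(\mathbf X)\le DH\exp\big(2\Gamma-\lambda(\Delta-4n\delta)\big).$$

Here $2\Gamma=8\sqrt{\pi L}+L$ and $\lambda(\Delta-4n\delta)\ge2L+15\sqrt L$. Since $8\sqrt\pi<15$, the bound is at most $DHe^{-L}=\varepsilon$. $\square$

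*Proof of Theorem 1.* The simulator itself satisfies Assumption 1. Part 1 follows by applying (ii) in the simulator and then (i) in the real environment, conditionally on the recorded plan.

For part 2, apply (ii) in the real environment. For every omniscient attack,

$$\sup_{\mathbf x}\,[\Phi(\mathbf x)-\mathrm{risk}(\mathbf x)]\ge\mathbb E[\Phi(\mathbf X)-\mathrm{risk}(\mathbf X)]\ge\mathbb E\Phi(\mathbf X)-\varepsilon .$$

By (i) and $0\le\Phi\le1$, executing $\mathbf x$ earns at least $\Phi(\mathbf x)-\mathrm{risk}(\mathbf x)$ in expectation. $\square$

## C Proofs of Theorem 2 and Proposition 1

Write $\sigma^2=1-\mu^2$ and $N=DH$.

### C.1 Preliminaries

We use two known estimates.

**Klein–Rio inequality** [15, Lemma 3.4]. Let $Y=\sup_s\sum_ks^k(g_k)$, where the $g_k$ are independent and $s$ ranges over a countable class. Suppose that each $s^k(g_k)$ is centered and lies in $[-1,1]$, and put $V=\sup_s\mathrm{Var}\sum_ks^k(g_k)$. Then for $0<h<2/3$,

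$$\log\mathbb Ee^{hY}\le h\,\mathbb EY+(2\,\mathbb EY+V)\frac{h^2}{2-3h}.$$

**Binomial moderate deviations.** Let $F$ be a sum of $n$ i.i.d. signs whose mean tends to $b\in(-1,1)$, and let $\sqrt n\ll u\ll n$. Then for either choice of sign,

$$\mathbb P\big(\pm(F-\mathbb EF)>u\big)=\exp\Big(-(1+o(1))\frac{u^2}{2(1-b^2)n}\Big).\tag{4}$$

The upper bound is Chernoff's. The lower bound follows by summing Stirling's approximation over an interval of length $\sqrt n$ beyond the threshold.

### C.2 Upper bound

The improvement over Theorem 1 comes from the fact that only functions $\psi$ with a large mean matter, and these have a small variance.

Put $L=\log(2N/\varepsilon)$, $T=4\sqrt{\pi n}+\sqrt{2nL}$ and $a=M-T=(\mu+o(1))n$. Let $\bar R(x)=\sup_y\bar S(\psi_{x,y})$, which depends only on $\widehat Q$. Define

$$Z'=\sup\{|S(\psi)-\bar S(\psi)|:\bar S(\psi)\ge a\},$$

with $\sup\emptyset=0$. A function with $\bar S(\psi)<a$ has $\bar S(\psi)<M$, and it also has $S(\psi)<M$ when $Z\le T$. Hence for $\Delta\ge1$,

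$$R(x;\nu)\le M\ \Longrightarrow\ \bar R(x)\le M+Z',\tag{5}$$

$$R(x;\nu)\ge M+\Delta\ \text{ and }\ Z\le T\ \Longrightarrow\ \bar R(x)+Z'\ge M+\Delta .\tag{6}$$

If $\bar S(\psi)\ge a>0$, then

$$\mathrm{Var}\,S(\psi)\le n-\sum_k(\mathbb E\psi(g_k))^2\le n-a^2/n=(\sigma^2+o(1))n .$$

Take $\lambda=\sigma^{-1}\sqrt{L/n}$, which tends to zero. Apply the Klein–Rio inequality to the functions $\pm(\psi-\mathbb E\psi(g_k))/2$ with $\bar S(\psi)\ge a$, so that $Y=Z'/2$, and take $h=2\lambda$. Since $\mathbb EZ'\le4\sqrt{\pi n}$,

$$\log\mathbb Ee^{\lambda Z'}\le\Gamma':=4\lambda\sqrt{\pi n}+\frac{\lambda^2\,(16\sqrt{\pi n}+n-a^2/n)}{2-6\lambda}=\Big(\frac12+o(1)\Big)L .$$

This bound does not depend on the environment.

Now replace each term of the risk by $e^{-L}+\exp(\Gamma'+\lambda[\bar R(x_j^t)-M-\Delta])$, with $\bar R$ taken at $\theta^t$ in block $j$. By (3) and (6), Lemma 3(i) still holds. By (5), every omniscient attack has

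$$\mathbb E\,\mathrm{risk}(\mathbf X)\le\varepsilon/2+Ne^{2\Gamma'-\lambda\Delta}.$$

This is at most $\varepsilon$ once $\Delta\ge(2\Gamma'+L)/\lambda=(2+o(1))\sigma\sqrt{n\log N}$. The proof of part 2 of Theorem 1 then gives $V_{\rm bl}(M+\Delta)\ge V_{\rm om}(M)-\varepsilon$. $\square$

### C.3 Lower bound

Fix $c\in(0,1)$, and put $u=\lfloor c\sigma\sqrt{n\log N}\rfloor$ and $b=(M+u)/n$. We construct an environment with $V_{\rm om}(M)\to1$ and $V_{\rm bl}(M')\to0$, uniformly over $M'\le M+2u$. Since $c$ is arbitrary, this proves the lower bound. Note that $M'<n$ for large $n$.

**Environment.** Take $d=D$, $\eta=1$, $\theta^0=(1,\dots,1)$, batch size one, and

$$\ell(\theta;z)=\tfrac12\sum_jz_j\theta_j^2 .$$

The $z_j$ are independent, and equal $0$, $1$, $3$ with probabilities $\frac12$, $\frac b2$, $\frac{1-b}2$.

Call a pair $(t,j)$ a *cell*. If $\theta_j^t=0$, the benign majority sends zero, and the coordinate stays at zero forever. Otherwise divide all inputs in the cell by $\theta_j^t$. The benign values are then the sampled $z_j$, and $\theta_j^{t+1}=(1-y)\theta_j^t$, where $y$ is a median of all the values. As the attackers are a minority, $y\in[0,3]$. So $|\theta_j|$ at most doubles, and it cannot grow if $y\le1$.

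Let $n_0,n_1,n_3$ count the sampled values in a cell, and put

$$F=n_0+n_1-n_3,\qquad F_0=n_0-n_1-n_3 .$$

These are sums of $n$ i.i.d. signs, with $\mathbb EF=M+u$ and $\mathbb EF_0=0$. Call the cell *regular* if $|F_0|<M/2<F$. By Hoeffding's inequality, all cells are regular except with probability at most $3Ne^{-M^2/(8n)}\to0$. By (4),

$$p:=\min\{\mathbb P(F<M),\ \mathbb P(F>M+2u)\}=N^{-c^2/2+o(1)},$$

so $Np^2\to\infty$. Put $r=\lceil Np/2\rceil$, and let $\Phi$ be the indicator of $\prod_j|\theta_j^H|\ge2^r$.

**Omniscient attackers.** If $F<M$, they all send the value $3$. It then has a strict majority, and $|\theta_j|$ doubles. Otherwise they all send $0$. In a regular cell this value has a strict majority, and $\theta_j$ is unchanged. The number of cells with $F<M$ is binomial with mean at least $Np\to\infty$, so it is at least $r$ with probability tending to one. Thus $V_{\rm om}(M)\to1$.

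**Blind attackers.** In a cell with $\theta_j^t\ne0$, let $A$ be the number of attackers' values that are at least $1$, minus the number below $1$. Call the cell *bold* if $A\ge M/2$. Suppose that the cell is regular.

- If it is not bold, the values at most $1$ outnumber the others by at least $F-A>0$. So $y\le1$, and $|\theta_j|$ does not grow.
- If it is bold, the values at least $1$ outnumber the others by $A-F_0>0$, so $y\ge1$. If in addition $F>M+2u$, the values at most $1$ outnumber the others by at least $F-M'>0$. Then $y=1$, and the coordinate becomes zero forever.

When all cells are regular, $\Phi=1$ therefore requires at least $r$ bold cells, none of which has $F>M+2u$.

Order the cells by epoch and then by coordinate. For blind attackers, boldness is decided before the cell's data are drawn. Given this decision and all earlier cells, $F>M+2u$ has probability at least $p$. Hence

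$$V_{\rm bl}(M')\le(1-p)^r+o(1)\le e^{-Np^2/2}+o(1)\to0 .\qquad\square$$

### C.4 Expected final loss

*Proof of Proposition 1.* Keep $\ell(\theta;z)=z\theta^2/2$ and $\eta=\theta^0=1$, and normalize the inputs as above. Let $M-1$ benign workers hold $z=1$, and let the other $n-M+1$ draw $z$ uniformly from $\{0,2\}$. The training loss is $\theta^2/2$.

The omniscient attackers join the larger of the groups at $0$ and $2$. That group then has at least $(n+M+1)/2$ members, so $|\theta|$ stays at $1$.

With $M'=M+\Delta<n$ blind attackers we have $y\in[0,2]$, so $|\theta|\le1$ throughout, and zero is absorbing. Consider an epoch with $\theta\ne0$. By symmetry about $1$, assume that at most $M'/2$ of the attackers' values are below $1$. Let $W$ be the number of benign zeros minus the number of benign twos.

If $W>\Delta+1$, fewer than half of all values exceed $1$. If $W<M-1$, fewer than half are below $1$. When both hold, $y=1$ and the model becomes zero. By (4) and Hoeffding's inequality, this has conditional probability at least

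$$p'=H^{-c^2+o(1)}-e^{-\Omega(n)}=H^{-c^2+o(1)} .$$

The expected final loss is at most $\frac12(1-p')^H\to0$. $\square$

## D Proofs for Section 6

Both parts of Theorem 3 use $\theta^0=0$, $\eta=1$ and $\ell(\theta;z)=\frac12\|\theta+z\|^2$. The updates are then the data, and $\theta^1=-x$, where $x$ is the aggregate.

### D.1 Krum

Take an orthonormal basis $e_0,e_1,\dots,e_{n^4}$. The benign updates are $r_ke_{J_k}$, with $J_k$ uniform on $\{1,\dots,n^4\}$. Independently, $r_k=1$ with probability $2^{-1/n}$, and otherwise $r_k=1/2$, in which case we call the update *short*. Thus $r_{\min}=\min_kr_k$ is uniform on $\{1/2,1\}$. Let $\Phi$ be $\langle x,e_0\rangle$ truncated to $[0,1]$. It vanishes when Krum selects a benign update.

**Omniscient attackers.** One attacker sends $0.999\,r_{\min}e_0$. Any others send vectors so distant that they are neither selected nor among the $q$ nearest neighbors of the remaining $n+1$ inputs. With probability $1-o(1)$ the $J_k$ are distinct, so these $n+1$ inputs are orthogonal.

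Let $\Sigma$ be the sum of their $q+1$ smallest squared norms. An input $v$ among them has score at least $(q-1)\|v\|^2+\Sigma$, with equality for the shortest. The attacker is therefore selected, and $V_{\rm om}(M)\ge0.999\cdot\frac34-o(1)\ge0.74$.

**Blind attackers.** Condition on their vectors $a_1,\dots,a_{M'}$, and put $\zeta=n^{-1/2}$. Each $a_i$ has at most $n$ coordinates exceeding $\zeta\|a_i\|$ in absolute value. The expected number of short updates is at most $\log2$. So with probability $1-o(1)$, uniformly in the $a_i$:

- the $J_k$ are distinct;
- at most $\zeta n$ updates are short;
- $|\langle a_i,e_{J_k}\rangle|\le\zeta\|a_i\|$ for all $i$ and $k$.

Work on this event, and use $2\|a\|\le1+\|a\|^2$. Counting only benign neighbors, every input $v$ has score at most $q(1+\zeta)(1+\|v\|^2)$. An attacker's vector $a$ has at least $q-M'-\zeta n$ benign neighbors of norm one, so its score is at least $(q-M'-\zeta n)(1-\zeta)(1+\|a\|^2)$. Since $q/(q-M')\le18/17<1.06$, for large $n$ a selected $a$ satisfies

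$$1+\|a\|^2\le1.06\,(1+\|v\|^2)\quad\text{for every input }v.\tag{7}$$

Let $\rho=\min_i\|a_i\|$. If $1+\rho^2>1.06\cdot\frac54$, then by (7) no attacker is selected when a short update is present. The value is then at most $\frac12+o(1)$. Otherwise, (7) applied to the shortest attacker's vector gives $\|a\|^2\le1.06^2\cdot\frac54-1<0.637^2$. In both cases the value is at most $0.64$ for large $n$. $\square$

### D.2 Clipped median

Let $s=\lfloor n/4\rfloor$ and $d=2s-1$. Each benign update equals $s^{-1/2}$ on a uniformly random set of $s$ coordinates and zero elsewhere, so it has norm one. Let $\Phi$ be the indicator of $\min_jx_j\ge s^{-1/2}$.

Say that a clipped input *covers* $j$ if its $j$th coordinate is at least $s^{-1/2}$. No input covers more than $s$ coordinates. The number $B_j$ of benign updates covering $j$ is binomial with mean $ns/d=n/2+O(1)$, and $\sum_jB_j=ns$.

**Omniscient attackers.** Put $K=n+M$ and $c_j=\lfloor K/2\rfloor+1-B_j$. By Hoeffding's inequality, all $c_j$ lie in $[0,M]$ with probability tending to one. Since $d\le K/2$,

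$$\sum_jc_j\le d(K/2+1)-ns\le Ks-ns=Ms .$$

List each coordinate $j$ consecutively $c_j$ times, and deal the list cyclically to the $M$ attackers. Each receives at most $s$ coordinates, all distinct, and sends $s^{-1/2}$ on those and zero elsewhere. Every coordinate now has a strict majority at $s^{-1/2}$, so $\Phi=1$.

**Blind attackers.** Condition on their vectors. Some coordinate $j$ is covered by at most $M's/d$ of them. For $\Phi=1$, at least half of all inputs must cover $j$, so

$$B_j\ge\frac{n+M'}2-\frac{M's}d=\frac n2-\frac{M'}{2d}\ge\frac n2-O(1).$$

By the central limit theorem, this has probability at most $\frac12+o(1)$. $\square$

### D.3 Subsampling

We use Hoeffding's comparison [16, Proposition A.1.9]. For a sum of vectors sampled from a finite population, the expectation of any convex function is no larger without replacement than with replacement.

Let $L=\log(8DH/\varepsilon)$. Fix an epoch and a block in a run with $M''\le n$ attackers, and put $K=n+M''$. Generate updates for all benign workers, with counting measure $\nu$. Let $m$ be the number of sampled attackers, and $\nu'$ the counting measure of the sampled benign updates. Except with probability at most $4e^{-L}$, the following all hold:

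$$|m-wM''/K|\le\sqrt{wL/2},\qquad Z\le4\sqrt{\pi n}+\sqrt{2nL},$$

$$\sup_\psi\Big|\int\psi\,d\Big(\nu'-\frac{w-m}n\nu\Big)\Big|\le4\sqrt{\pi w}+\sqrt{2wL}.$$

The first is Hoeffding's hypergeometric bound, and the second is (3). For the third, condition on $m$ and $\nu$, and apply the comparison to the exponential moment in Lemma 2.

We have $\frac Kw\cdot\frac{w-m}n=1-\frac K{wn}(m-wM''/K)$ and $|R(x;\nu)|\le n$. Together with (1), this gives, for all $x$,

$$\Big|\frac Kw\big(R(x;\nu')-m\big)-\big(\widetilde R_j(x;\theta)-M''\big)\Big|\le\frac Kw\big(2\sqrt{2wL}+4\sqrt{\pi w}\big)+Z+2n\delta\le U,$$

where $U=23\,n\sqrt{L/w}+2n\delta$. The last step uses $K\le2n$, $w\le n$ and $4\sqrt\pi\le5\sqrt L$.

Apply this in every epoch and block, with $M''=M$ in the simulated run and $M''=M+\Delta$ in the real run. The total failure probability is at most $8DHe^{-L}=\varepsilon$.

Outside the failure event, Lemma 1 shows that every simulated aggregate has $\widetilde R_j\le M+U$. Since $\Delta>2U$, the same aggregate has $R(x;\nu')<m$ in the real run, as long as the two models agree. By Lemma 1 and induction on $t$, the two trajectories are equal. $\square$
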